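# How Many Node Classifiers Must a Self-Organizing Tree Evaluate?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A tree-weighting classifier of depth $D$ competes with the prunings of its tree by running all $D+1$ node classifiers on the path of each instance, although its randomized version follows only one of them. We determine how many have to be run. With $m\ge2$ evaluations per instance, the minimax regret over $T$ rounds against prunings with at most $k$ leaves is $\Theta(\sqrt{kT(1+(\log d)/m)})$, where $d=\min\{D,k-1\}-\lfloor\log_2k\rfloor+1$. Earlier techniques give the depth itself in place of $\log d$. The logarithm is caused by changes in the routing. It is present even if each separator changes direction only once, and it disappears for a frozen partition with i.i.d. features. In that case two evaluations per instance match full evaluation up to a constant factor, and one does not. The upper bounds for $m\ge2$ also hold for linear node classifiers that are trained only when they are evaluated.**

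***Index Terms*—Online classification, self-organizing tree, pruning, limited advice, minimax regret.**

## I. Introduction

A classifier that processes a fast stream can spend little on each instance. Trees suit this setting because an instance meets only the local models on one path. In the self-organizing tree of Ozkan, Vanli and Kozat [1], the nodes of a depth-$D$ binary tree hold separators and classifiers, and the separators keep moving as data arrive. A mixture over all prunings guarantees a cumulative regret of $O(\sqrt{2^DT})$. When tuned for prunings with at most $k$ leaves, the same mixture guarantees $O(\sqrt{kT})$.

The randomized algorithm of [1], ATNC.Rnd, draws one of the $D+1$ nodes on the path and predicts from that node alone. It nevertheless evaluates and trains all of them, since the mixture needs every loss. We ask how many of these evaluations are necessary, and whether the answer depends on the fact that the partition moves.

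One might expect that evaluating only $m$ classifiers multiplies the regret by about $\sqrt{D/m}$. We show that the dependence on the depth is only logarithmic, and that for $m\ge2$ it is due entirely to non-stationary routing.

### A. Related Work

Competing with the best pruning goes back to context tree weighting [2], [3] and to the specialist framework [4]. Later work gives parameter-free and locally adaptive guarantees [5]–[8]. These algorithms consult every node on the path.

Prediction with limited advice [9] studies an evaluation budget for unstructured experts. Supplying the tree mixture with importance-weighted losses, as in [9], [10], gives $O(\sqrt{kT(1+\min\{D,k\}/m)})$. Prunings are also the pure strategies of a one-player extensive-form game. Bandit bounds for such games [11], [12] scale with the size $2^D$ of the whole tree rather than with $k$. We know of no earlier bound that improves on these two. Gaps between one and two queries per round are known for a different benchmark, interval regret [13], [14].

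Our proofs use several existing ideas:

- polynomial potentials for bandits [15], [16];
- normalization over the awake experts only [4];
- separate distributions for acting and observing [17], for which the exponent $2/3$ appears in [18];
- biased losses that distribute regret unevenly among experts [19].

The lower bound for one evaluation adapts the argument behind the Pareto regret frontier of bandits [20]. The new ingredients are the tolls of Section III, which make the sampling probabilities telescope along a path, and the backtracking partition of Section IV.

### B. Summary of Contributions

1) For $m\ge2$ we give an algorithm with regret $O(\sqrt{kT(1+(\log d)/m)})$, however the separators move. For $k=2^D$ we have $d=1$, so two evaluations recover the bound of [1].
2) We prove a matching lower bound. Thus, as $d$ grows, $\Theta(\log d)$ evaluations are necessary and sufficient for regret $O(\sqrt{kT})$.
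3) For exchangeable paths, two evaluations give $O(\sqrt{kT})$ at every depth, whereas one evaluation forces $\Omega(\sqrt{kT\log d})$.
4) If instances are routed at random by the clipped gates of [1], then $d$ can be replaced by $1/p_{\lim}$ in the upper bound.

Section II states the problem. Section III constructs the algorithm, Section IV proves the lower bounds and treats a single evaluation, and Section V concludes.

## II. Problem Description

Nodes are binary strings of length at most $D$, and $v\preceq n$ means that $v$ is a prefix of $n$. A pruning $C$ is a subtree that contains the root and in which every node has zero or two children. Its set of leaves is $\mathcal L(C)$.

In round $t$ the environment fixes a root-to-leaf path $\pi_t$, a label $y_t\in\{-1,1\}$ and outputs $f_{t,n}\in[-1,1]$ for $n\in\pi_t$. These may depend on everything that happened in earlier rounds. The learner sees $\pi_t$ and evaluates at most $m$ of the outputs, possibly adaptively. It then predicts $\hat y_t\in\{-1,1\}$ by any rule and sees $y_t$.

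The loss of node $n$ is $\ell_{t,n}=(1-y_tf_{t,n})/2$, which is the error probability of a random label with mean $f_{t,n}$. Writing $C(t)$ for the leaf of $C$ on $\pi_t$, the regret is

$$R_T(C)=E\sum_{t=1}^T\big(\mathbb 1\{\hat y_t\ne y_t\}-\ell_{t,C(t)}\big).$$

This is the benchmark of [1], without division by $T$. Let $R^*_m$ be the minimax value of $\max_CR_T(C)$, where $C$ ranges over the prunings with at most $k$ leaves and $2\le k\le2^D$.

Such prunings have depth at most $D'=\min\{D,k-1\}$, so our algorithms truncate every path at depth $D'$. We put

$$a=\lfloor\log_2k\rfloor,\qquad d=D'-a+1,\qquad \kappa=5+\frac{\ln d}{m}.$$

### A. Routing With Moving and Frozen Partitions

Arbitrary paths cover every rule for moving the separators, as well as drifting features. We also consider two special cases.

- *Exchangeable paths:* the law of $(\pi_1,\dots,\pi_T)$ is invariant under permutations. This holds for a frozen partition with i.i.d. features. Labels and outputs remain arbitrary. The minimax regret is denoted by $R^{\rm ex}_m$.
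- *Clipped gates:* the path is drawn step by step, and each child has conditional probability at least $p_{\lim}\in(0,1/2]$ given the past. This holds when the clipped sigmoids of [1] are used as random decisions, however their parameters move.

The budget counts classifier evaluations and not separator evaluations. It is the relevant cost when routing is cheap relative to the local models.

## III. Toll-Based Tree Classifier

The algorithm charges an artificial toll at each node and adds to the loss of a node all the tolls on the way to it. A pruning with $k$ leaves pays at fewer than $2k$ nodes, so it is charged little. A node with a large accumulated toll matters only if it is much better than its rivals, so it needs few samples.

**Theorem 1:** *Let $m\ge2$. With the schedules given below, Algorithm 1 makes at most $m$ evaluations per round and satisfies the following for every pruning $C$ with at most $k$ leaves.*

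*(a) For arbitrary paths, $R_T(C)\le100\sqrt{k\kappa T}$.*

*(b) For exchangeable paths, $R_T(C)=O(\sqrt{kT})$ with an absolute constant, without knowledge of $T$.*

*(c) For clipped gates, let $\kappa'=5+\ln(1/p_{\lim})/m$. If $T\ge32k\kappa'\ln T$, then $R_T(C)\le100\sqrt{k\kappa'T}+2$.*

*Proof of Theorem 1 and Construction of the Algorithm:* We first bound the regret for a general schedule of tolls, and then choose a schedule for each case.

### A. Preliminaries

Each node stores a visit counter $N_n$, a weight $w_n$ and a score $\theta_n$. These start at zero unless stated otherwise, and they change only when the node is visited.

A *schedule* consists of a nonincreasing sequence $\eta_t>0$ and functions $\omega>0$ and $\delta\ge0$ on $(0,\infty)$. In round $t$ we increment the counters on $\pi_t$ and set, for $n\in\pi_t$,

$$\tau_n=\eta_t^2N_n,\quad \omega_n=\omega(\tau_n),\quad w_n=\frac{\omega_n}{\eta_t},\quad b_n=1+\sum_{v\preceq n}\delta(\tau_v),\quad \beta_n=\eta_tb_n. \tag{1}$$

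The toll at $v$ is $\eta_t\delta(\tau_v)$. We add a subscript $t$ when needed, and unmarked sums run over $n\in\pi_t$.

Along the path, $b_n$ increases by $\delta(\tau_n)$ at node $n$. Comparison with $\int_1^\infty b^{-\gamma}\,db$ therefore gives

$$\sum\frac{\delta(\tau_n)}{b_n^{\gamma}}\le\frac1{\gamma-1}\qquad(\gamma>1), \tag{2}$$

whatever the length of the path.

Call a round *admissible* if $\omega_nb_n\ge1$ and $\tau_nb_n^2\ge1$ for all $n\in\pi_t$, and

$$\sum(\omega_nb_n)^{-3/2}\le5m^{3/2},\qquad\sum\frac1{\tau_nb_n^2}\le5m. \tag{3}$$

Finally, let $g_n$ be the positive part of the change in $w_n$ in this round, and put $\Gamma_t=\sum g_n^3/\beta_n^2$.

### B. Definition of the Algorithm and a General Regret Bound

**Algorithm 1** (round $t$)

1. Increment the counters on $\pi_t$ and compute (1).
2. Find the $\nu_t<\min_n(\theta_n+25\beta_n)$ for which the numbers
$$r_n=\Big(\frac{w_n}{\theta_n+25\beta_n-\nu_t}\Big)^3$$
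sum to one.
3. Draw a node $I_t$ from $r$, evaluate it, and predict a random label with mean $f_{t,I_t}$.
4. Evaluate a random set $S_t\subseteq\pi_t$ that contains each $n$ with probability
$$q_n=\frac1{16}\Big(\frac{r_n^{1/3}}{\omega_nb_n}+\frac1{\tau_nb_n^2}\Big).$$
5. After seeing $y_t$, put $\hat\ell_n=\ell_{t,n}\mathbb 1\{n\in S_t\}/q_n$ and add $25\beta_n-\nu_t+\hat\ell_n$ to $\theta_n$, for all $n\in\pi_t$.

The sum in Step 2 increases continuously from $0$ to $\infty$ as a function of $\nu_t$, so the solution exists and is unique. Scores stay nonnegative.

In an admissible round $q_n\le1/8$, and Hölder's inequality with (3) gives

$$\sum q_n\le\frac{5^{2/3}m+5m}{16}\le\frac m2 .$$

To draw $S_t$, lay intervals of lengths $q_n$ end to end from $0$ and take $U$ uniform in $[0,1)$. Select the intervals that contain one of $U,U+1,\dots$. Then $|S_t|\le\lceil m/2\rceil\le m-1$, so the budget is met.

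**Lemma 1:** *Define $\Phi(w,\theta)=w^3/(2\theta^2)$ and $\Phi(0,0)=0$. Let $P_t$ be the sum of $\Phi(w_n,\theta_n)$ over all nodes after round $t$, and let $\theta_n^0$ be the initial scores. If all rounds are admissible, then*

$$R_T(C)\le P_0+\sum_{n\in\mathcal L(C)}\theta_n^0+E\sum_{t=1}^T\Big(25\beta_{t,C(t)}+\frac{\Gamma_t}2\Big).$$

*Proof:* We have $\Phi(w,\theta)=\max_{r\ge0}(\tfrac32wr^{2/3}-\theta r)$, with maximizer $(w/\theta)^3$ for $\theta>0$. Let $w_n^-,\theta_n^-$ be the values before the round, and let $\theta_n'=\theta_n^-+25\beta_n-\nu_t$. Using $r_n$ as a test point for $\Phi(w_n^-,\theta_n^-)$ gives

$$\Phi(w_n,\theta_n')=\tfrac32w_nr_n^{2/3}-\theta_n'r_n\le\Phi(w_n^-,\theta_n^-)+\tfrac32g_nr_n^{2/3}+(\nu_t-25\beta_n)r_n .$$

The second derivative of $\Phi$ in $\theta$ is decreasing, and it equals $3r_n^{4/3}/w_n$ at $\theta_n'$. Since $\hat\ell_n\ge0$,

$$\Phi(w_n,\theta_n'+\hat\ell_n)\le\Phi(w_n,\theta_n')-r_n\hat\ell_n+\frac{3r_n^{4/3}\hat\ell_n^2}{2w_n}.$$

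Summing over the path and using $\sum r_n=1$, we obtain

$$\sum r_n\hat\ell_n\le P_{t-1}-P_t+\nu_t+X_t, \tag{4}$$

where

$$X_t=\sum\Big(\tfrac32g_nr_n^{2/3}+\frac{3r_n^{4/3}\hat\ell_n^2}{2w_n}-25\beta_nr_n\Big).$$

The arithmetic–geometric mean inequality gives $\tfrac32g_nr_n^{2/3}\le\beta_nr_n+g_n^3/(2\beta_n^2)$. Since $q_n\ge r_n^{1/3}/(16w_n\beta_n)$, the second term of $X_t$ has conditional expectation at most $24\beta_nr_n$. Hence $EX_t\le E\Gamma_t/2$.

Every path contains exactly one leaf of $C$. The final scores of these leaves therefore add up to

$$\sum_{n\in\mathcal L(C)}\theta_n^0+\sum_{t=1}^T\big(25\beta_{t,C(t)}+\hat\ell_{t,C(t)}-\nu_t\big)\ge0 .$$

Use this to eliminate $\sum_t\nu_t$ from the sum of (4) over $t$. Taking expectations proves the lemma, because each $\hat\ell_n$ is conditionally unbiased. □

### C. Tolls for Arbitrary Paths

If $T<k\kappa$, part (a) is trivial. Otherwise let $h=\lceil T/(k\kappa)\rceil$ and $\eta_t=\eta=h^{-1/2}$, and choose

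$$\omega(\tau)=\begin{cases}\tau^{2/3},&\tau\le1,\\ \max\{1,(\tau^2/m)^{1/3}\},&\tau>1,\end{cases}\qquad\delta(\tau)=\begin{cases}\tau^{-4/5},&\tau\le1,\\ 1/(m\tau),&1<\tau\le d,\\ 0,&\tau>d.\end{cases}$$

A node of depth $j<a$ starts with $N_n^0=h2^{a-j}$, with the weight given by (1), and with $\theta_n^0=\eta N_n^0$. Call a node *young* if $\tau_n\le1$ and *old* otherwise.

*Admissibility.* A young node has $b_n\ge\tau_n^{-4/5}$, and an old node has $\omega_n,\tau_n,b_n\ge1$. In both cases $\omega_nb_n\ge1$ and $\tau_nb_n^2\ge1$.

For a young node, $1/\tau_n=\delta(\tau_n)^{5/4}\le\delta(\tau_n)b_n^{1/4}$. By (2),

$$\sum_{\rm young}\frac1{\tau_nb_n^{3/2}}\le4. \tag{5}$$

For the same sum over old nodes, those with $\tau_n\le d$ contribute at most $2m$, again by (2). Among the others, at most $d$ have depth at least $a$, and these contribute at most $1$. Those of depth less than $a$ contribute at most $\sum_{j<a}2^{j-a}\le1$. Thus

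$$\sum_{\rm old}\frac1{\tau_nb_n^{3/2}}\le2m+2\le3m. \tag{6}$$

Now $\omega_n^{-3/2}$ equals $1/\tau_n$ for young nodes and is at most $\sqrt m/\tau_n$ for old ones. The two sums in (3) are therefore at most $4+3m^{3/2}$ and $4+3m$, so every round is admissible.

*Growth of the weights.* We use $N^{2/3}-(N-1)^{2/3}\le N^{-1/3}$. For a young node it gives $g_n^3\le\eta^3/\tau_n$. An old node had $\tau_n\ge1$ before the round, because $h$ is an integer, so $g_n^3\le\eta^3/(m\tau_n)$. By (5) and (6), $\Gamma_t\le7\eta$.

*Tolls paid by the pruning.* Since $\delta$ is nonincreasing, the total toll collected at any one node is at most

$$\eta\sum_{N\ge1}\delta(N/h)\le\eta h\int_0^\infty\delta(\tau)\,d\tau=\frac\kappa\eta .$$

The pruning has fewer than $2k$ nodes, and $h\le2T/(k\kappa)$. Hence

$$\sum_{t=1}^T\beta_{t,C(t)}\le\eta T+\frac{2k\kappa}\eta\le(1+2\sqrt2)\sqrt{k\kappa T}. \tag{7}$$

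*Initial values.* Each of the fewer than $k$ initialized nodes has $\Phi\le1/(2\eta)$. Kraft's inequality gives $\sum_{n\in\mathcal L(C)}\theta_n^0\le2^a/\eta\le k/\eta$. Together these terms are at most $\tfrac12\sqrt{k\kappa T}$, as $\kappa\ge5$.

Lemma 1 now proves (a), since $25(1+2\sqrt2)+\tfrac72+\tfrac12<100$.

### D. Tolls for Exchangeable Paths and Clipped Gates

For (b), start all nodes at zero and take

$$\eta_t=\sqrt{k/t},\qquad\omega(\tau)=\tau^{2/3},\qquad\delta(\tau)=1/\tau .$$

Since $b_n\ge1+1/\tau_n$, the conditions on single nodes hold. By (2), the sums in (3) are at most $2$ and $1$. Also $w_n=\eta_t^{1/3}N_n^{2/3}$ with $\eta_t$ nonincreasing, so $g_n^3\le\eta_t^3/\tau_n$ and $\Gamma_t\le\eta_t$.

Let $N_v(s)$ be the number of visits to $v$ in the first $s$ rounds, and read $0/0$ as $0$. The $s$ variables $\mathbb 1\{v\in\pi_t\}/N_v(s)$, $t\le s$, have equal means and sum to at most one. Each therefore has mean at most $1/s$.

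For later use we bound a majorant of $\beta_{t,n}$ that is nonincreasing in $t$, namely

$$\beta^*_{t,n}=\eta_t+\sum_{v\preceq n}\ \max_{t\le s\le T}\frac1{\eta_sN_v(s)} .$$

Splitting the range of $s$ into the intervals $[2^jt,2^{j+1}t)$ gives

$$E\Big[\mathbb 1\{v\in\pi_t\}\max_{t\le s\le T}\frac1{\eta_sN_v(s)}\Big]\le\sum_{j\ge0}\frac{\sqrt{2^{j+1}t/k}}{2^jt}\le\frac5{\sqrt{kt}} .$$

Summing over $t$ and over the nodes of $C$, and adding $\sum_t\eta_t\le2\sqrt{kT}$, yields

$$E\sum_{t=1}^T\beta^*_{t,C(t)}\le22\sqrt{kT}. \tag{8}$$

Lemma 1 proves (b).

For (c), we may assume $T\ge2$. Use the schedule of Section III-C with $1/p_{\lim}$ in place of $d$ and $\kappa'$ in place of $\kappa$, and start all nodes at zero.

Say that a node *fails* if, after some number $N>h/p_{\lim}$ of visits, one of its children has received fewer than $p_{\lim}N/2$ of them. Given that a node is ever reached, Chernoff's bound and a union bound show that it fails with probability at most $2Te^{-h/8}$. At most $kT\le T^2$ nodes are reached, and $h\ge32\ln T$. So a failure occurs with probability at most $2/T$.

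Until a failure occurs, the nodes of the path with $\tau_n>1/p_{\lim}$ form an initial segment on which $\tau_n$ shrinks by a factor of $1-p_{\lim}/2$ or less at each step. Their values $1/\tau_n$ sum to at most $2$. Hence (6) holds, and so does the rest of Section III-C.

At the first failure the algorithm switches to random guessing, at an expected cost of at most $2$. The switch is decided before the algorithm's draws in that round, so the proof of Lemma 1 applies to the preceding rounds. This proves (c) and completes the proof of Theorem 1. □

*Remark 1:* Besides the evaluations, a round takes $O(D)$ scalar operations and the solution of one monotone equation in one variable. No node off the path is touched.

### E. Training Only the Evaluated Classifiers

Saving evaluations would be of little use if every classifier on the path still had to be trained. Suppose that the features satisfy $\|\boldsymbol x_t\|\le1$. Let node $n$ hold a vector $\boldsymbol u_{t,n}$ in the ball of radius $B$, and output $\boldsymbol u_{t,n}^T\boldsymbol x_t$ clipped to $[-1,1]$. Then $\ell_{t,n}\le c_t(\boldsymbol u_{t,n})$, where

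$$c_t(\boldsymbol u)=\tfrac12\max\{0,1-y_t\boldsymbol u^T\boldsymbol x_t\}.$$

Let $V_{t,n}$ be the sum of $1/q_{s,n}$ over the visits $s\le t$ to $n$. Only when $n\in S_t$, take a projected subgradient step along $-\nabla c_t(\boldsymbol u_{t,n})/q_{t,n}$ with step size $2B/\sqrt{V_{t,n}}$.

**Corollary 1:** *Fix a pruning $C$ with at most $k$ leaves and vectors $\boldsymbol u_n$, $n\in\mathcal L(C)$, of norm at most $B$. In each case of Theorem 1, the expected number of mistakes exceeds $E\sum_tc_t(\boldsymbol u_{C(t)})$ by at most $O(1+B)$ times the stated bound.*

*Proof:* Let $V_n$ be the final value of $V_{t,n}$. The subgradient estimates are unbiased, with second moment at most $1/(4q_{t,n})$. The analysis of projected gradient descent with nonincreasing step sizes [21] bounds the expected regret of node $n$ against $\boldsymbol u_n$ by

$$E\Big[B\sqrt{V_n}+\sum_{t:\,n\in\pi_t}\frac{B}{4q_{t,n}\sqrt{V_{t,n}}}\Big]\le\frac32B\,E\sqrt{V_n}.$$

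In cases (a) and (c), $\beta_{t,n}$ is already nonincreasing in $t$, and we put $\beta^*=\beta$. Let $W_n$ be the sum of $\beta^*_{t,n}$ over the visits to $n$. Initialized nodes always have $b_n\le2$, so monotonicity gives $N_{t,n}\beta_{t,n}\le W_n+2\theta_n^0$. Since $1/q_{t,n}\le16N_{t,n}\beta_{t,n}^2$,

$$V_n\le16W_n(W_n+2\theta_n^0)\le16(W_n+\theta_n^0)^2 .$$

Training thus adds at most $6B\,E\sum_{n\in\mathcal L(C)}(W_n+\theta_n^0)$ to the bound of Theorem 1. Apply (7) or (8), together with the bound on the initial scores. □

## IV. Lower Bounds and the Case of One Evaluation

**Theorem 2:** *There is an absolute constant $c>0$ such that, for all $m\ge1$ and $T\ge k\kappa$,*

$$R_m^{\rm ex}\ge c\sqrt{kT}\qquad\text{and}\qquad R_m^*\ge c\sqrt{k\kappa T}.$$

*The second bound holds even when the feature vector is constant and each separator changes direction at most once.*

### A. Preliminaries

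In all constructions $y_t$ is uniform and $f_{t,n}=y_t\xi_{t,n}$, where the $\xi_{t,n}$ are independent random signs. The *bias* of a node is $E\xi_{t,n}$, and it is zero unless stated otherwise. The *gain* of a prediction is $E[y_t\hat y_t]$, so the regret is half the difference of the total gains.

Each construction has hidden random parameters. A lower bound on the average regret holds for some fixed value of these parameters, and this value also fixes the pruning. Unused rounds are *idle*, meaning that all biases are zero.

The learner may combine the outputs that it evaluates, for example by a weighted vote. Given the past and $\pi_t$, its mean prediction is a function of $(f_{t,n})_{n\in\pi_t}$ with values in $[-1,1]$. Let $G_t(n)$ be the expectation of this function times $f_{t,n}$ under uniform signs, and put $G_t(n)=0$ off the path. We use three facts.

- By Bessel's inequality, $\sum_nG_t(n)^2\le1$.
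- If only node $z$ is biased, with bias $\epsilon$, the gain is $\epsilon G_t(z)$.
- If $j$ nodes have bias $\epsilon$, the gain is at most $j\epsilon$. Indeed, a biased sign can be generated as $1$ with probability $\epsilon$ and as a fair sign otherwise.

**Lemma 2:** *Let $I$ be a set of rounds, $Z$ a set of nodes, and $\epsilon\le1/2$. Consider environments $\mathbb P_0$ and $\mathbb P_z$, $z\in Z$, with fixed paths and biases. Suppose that they agree up to the last round of $I$, except that during $I$ node $z$ has bias $\epsilon$ under $\mathbb P_z$ and bias $0$ under $\mathbb P_0$. Let $Q$ count the evaluations of nodes of $Z$ during $I$. Then for $t\in I$,*

$$\frac1{|Z|}\sum_{z\in Z}E_z|G_t(z)|\le\frac1{\sqrt{|Z|}}+\epsilon\sqrt{\frac{E_0Q}{2|Z|}} .$$

*Proof:* Let $Q_z$ count the evaluations of $z$ during $I$. By the chain rule, the relative entropy of the learner's observations under $\mathbb P_0$ with respect to $\mathbb P_z$ is at most

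$$-\tfrac12\ln(1-\epsilon^2)\,E_0Q_z\le\epsilon^2E_0Q_z .$$

Pinsker's inequality gives $E_z|G_t(z)|\le E_0|G_t(z)|+\epsilon\sqrt{E_0Q_z/2}$. Average over $z$ and apply the Cauchy–Schwarz inequality to both terms. □

*Proof of Theorem 2:* Put $h=\lfloor T/2^{a-1}\rfloor$ and $T'=2^{a-1}h$, so that $h<4T/k$ and $T'\ge T/2$.

For each node $v$ of depth $a-1$, play $h$ rounds on the leftmost path through $v$. One of $v$ and $v0$, chosen uniformly and independently, has bias $\epsilon=1/(8\sqrt h)$. A pruning with at most $2^a$ leaves gains $\epsilon$ in each of these rounds. By Lemma 2 with $Q\le2h$, the learner gains at most $0.8\epsilon$. The regret is at least $\epsilon T'/10=\Omega(\sqrt{kT})$.

This holds for any order of the rounds. A uniformly random order proves the first bound. The left-to-right order proves the second bound when $d<2^{15}$ or $m\ge\ln d$. It remains to prove a bound of $\Omega(\sqrt{kT(\log d)/m})$ when $d\ge2^{15}$.

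### B. A Partition That Backtracks

Let $J=\lfloor\log_2d\rfloor-1\ge14$ and $\rho=1/(8J)$. The construction keeps search problems open at $J$ time scales, and all scales reuse the same nodes. A pruning pays for each node once, while the learner has to divide its budget among the scales.

*The paths.* A *block* is an interval of rounds together with two nodes, its *anchor* and its *exit*.

- A block of level $0$ with anchor $v$ consists of $h$ rounds on the path through $v,v0,v00,\dots$. Its exit is $v1$.
- A block of level $i\ge1$ with anchor $v$ consists of two blocks of level $i-1$, called its halves. The first is anchored at $v0$, and the second at the exit of the first. Independently with probability $\rho$, the block is *cut*. Its exit is $v1$ if it is cut, and the exit of its second half otherwise.

Play one block of level $J$ at each node of depth $a-J-1$, from left to right. This takes $T'$ rounds. The anchors within one such block form a connected subtree with $2^{J+1}-1<d$ nodes, so they fit in the tree. Every node sends its traffic first to the left and afterwards, possibly, to the right. Each separator thus changes direction at most once.

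Two properties of a block $b$ follow by induction on its level.

1. All anchors within $b$, and its exit, lie in the subtree of its anchor. The subtree of its exit contains none of these anchors.
2. The anchor of a level-$0$ block within $b$ is an ancestor of the exit of $b$ if and only if no block that contains it and is contained in $b$ is cut.

For the inductive step, suppose first that $b$ is cut. Its exit is then $v1$, while all anchors of its halves lie in the subtree of $v0$. If $b$ is not cut, its exit lies in the subtree of the first half's exit, and that subtree contains no anchor of the first half. In both cases the properties follow from those of the halves.

*The biases.* For a block $b$ of level $i\ge1$, let $Z_b$ be the set of the $M_b=2^{i-1}$ level-$0$ anchors in its first half. Choose a *mark* $z_b\in Z_b$ uniformly and independently. If $b$ is cut, then during the second half of $b$ its mark has bias

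$$\epsilon=\frac18\sqrt{\frac J{2mh}} .$$

Since $h\ge\kappa\ge(J\ln2)/m$, we have $\epsilon\le1/2$.

Let $\mathcal H_t$ be the set of blocks whose second half contains $t$. Then $|\mathcal H_t|\le J$, the sets $Z_b$ for $b\in\mathcal H_t$ are disjoint, and

$$H:=\sum_t|\mathcal H_t|=\sum_bM_bh=\frac{JT'}2 .$$

*Gain of a pruning.* Consider the marks of the maximal cut blocks. No two of them are comparable under $\preceq$. This is clear if they lie in different blocks of level $J$. Otherwise, take the smallest block that contains both, and let $e$ be the exit of its first half. The later mark lies in the subtree of $e$. By properties 1 and 2, the earlier mark is neither in that subtree nor an ancestor of $e$.

Hence some pruning $C$ has all these marks among its leaves, and its internal nodes of depth at least $a-J-1$ are all anchors. It has at most $2^{a-J-1}2^{J+1}\le k$ leaves.

Let $b\in\mathcal H_t$ have level $i$. With probability $\rho(1-\rho)^{J-i}(1-\rho)^{i-1}\ge7\rho/8$, it is a maximal cut block whose mark lies on $\pi_t$. These events are disjoint for different $b\in\mathcal H_t$, and no bias is negative. The expected total gain of $C$ is therefore at least $\tfrac78\epsilon\rho H$.

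*Gain of the learner.* Let $K_t$ be the number of cut blocks in $\mathcal H_t$. Given the hidden parameters and the past, the learner's gain in round $t$ is at most

$$\epsilon\sum_{b\in\mathcal H_t}\mathbb 1\{b\text{ is cut}\}\,|G_t(z_b)|+\epsilon K_t(K_t-1).$$

The last term has expected total at most $\epsilon\rho^2JH=\epsilon\rho H/8$.

Let $Q_b$ count the evaluations of $Z_b$ during the second half of $b$. By disjointness, $\sum_bQ_b\le mT'$.

Whether $b$ is cut does not affect the paths until $b$ has ended. We may thus condition on the cuts and marks of all other blocks and apply Lemma 2, with $\mathbb P_0$ the environment in which $b$ is not cut. Remove the conditioning by Jensen's inequality, and note that $E[Q_b\mid b\text{ is not cut}]\le2EQ_b$. This gives

$$E\big[|G_t(z_b)|\ \big|\ b\text{ is cut}\big]\le M_b^{-1/2}+\epsilon\sqrt{EQ_b/M_b}\qquad(b\in\mathcal H_t).$$

Now sum over $b$ and over the $M_bh$ rounds of its second half. The first terms add up to

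$$\frac{T'}2\sum_{i=1}^J2^{-(i-1)/2}\le\frac H4,$$

because $J\ge14$. By the Cauchy–Schwarz inequality, the second terms add up to

$$\epsilon h\sum_b\sqrt{M_b\,EQ_b}\le\epsilon\sqrt{hH\,mT'}=\frac H8 .$$

The learner's total gain is therefore at most $\epsilon\rho H(\tfrac14+\tfrac18+\tfrac18)=\tfrac12\epsilon\rho H$. The regret is at least

$$\frac3{16}\epsilon\rho H=\frac3{256}\epsilon T'=\Omega\Big(\sqrt{\frac{kTJ}m}\Big),$$

which completes the proof of Theorem 2. □

### C. A Single Evaluation

With one evaluation, the learner can sample a poor classifier only by giving up a good one. This costs a logarithm even without drift.

**Theorem 3:** *If $T\ge kd^3$, then $R_1^{\rm ex}=\Omega(\sqrt{kT\log d})$. For all $T\ge2$,*

$$R_1^{\rm ex}=O(\sqrt{kT\log T})\qquad\text{and}\qquad R_1^*=O(\sqrt{kT}\,\log T).$$

*Proof of the lower bound:* For $d<32$, use the first construction in the proof of Theorem 2, which needs only $T\ge k$. Otherwise put

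$$J=\lfloor\log_2d\rfloor-2,\quad M=2^{a-5},\quad h=\lfloor T/M\rfloor,\quad\epsilon=\sqrt{\frac J{20h}},\quad\epsilon_i=2^i\epsilon .$$

The assumption on $T$ gives $\epsilon_J\le1/4$.

Each of the $M$ nodes of depth $a-5$ is the top of a *chain*, the leftmost path below it. Each chain is played $h$ times, and all rounds are shuffled uniformly. The top has bias $1/2$. For $1\le i\le J$, *segment* $i$ consists of the $2^i$ nodes at distances $2^i-1,\dots,2^{i+1}-2$ from the top, and these have bias $1/2-\epsilon_i$.

Independently in each chain, at most one node is *raised*. With probability $2^{-i}/(2J)$ it is a uniform node of segment $i$, and its bias becomes $1/2+\epsilon_i$.

The learner's gain in a round is at most the bias of the node that it evaluates. Fix a chain, and consider the learner's expected shortfall in gain relative to the best node of that chain. Let $s_i$ be the expected number of evaluations in segment $i$ during the chain's $h$ rounds, given that none of its nodes is raised. There are two cases for each $i$.

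- Suppose that $\epsilon_is_i>1/(80\epsilon)$. With probability at least $1/2$ no node is raised, so these evaluations contribute at least $1/(160\epsilon)=\epsilon h/(8J)$ to the shortfall.
- Suppose that $\epsilon_is_i\le1/(80\epsilon)$. Raising a node of segment $i$ changes the law of each of its evaluations by relative entropy at most $10\epsilon_i^2$. As in Lemma 2, a uniformly chosen raised node is then evaluated in an expected fraction at most $2^{-i}+\sqrt{5\epsilon_i^2s_i/2^i}\le3/4$ of the chain's rounds. The contribution is at least $\frac{2^{-i}}{2J}\cdot\frac{\epsilon_ih}4=\epsilon h/(8J)$.

The contributions for different $i$ concern different evaluations or disjoint events. The shortfall is thus at least $\epsilon h/8$ per chain.

The pruning that stops at the best node of every chain has $M$ leaves plus the sum of the distances of the raised nodes from their tops. If this exceeds $k$, we use the pruning at the tops instead.

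Each distance is at most $k/2$ and has mean at most $1$. For any given chain, an excess therefore requires the distances in the other chains to sum to more than $8M$. This has probability at most $1/8$ and is independent of the given chain. The expected total advantage of a chain's best node over its top is $\epsilon h/2$, so the replacement loses at most $\epsilon h/16$ per chain.

The regret is at least $M\epsilon h/32=\Omega(\sqrt{kT\log d})$.

*Proof of the upper bounds:* Modify Algorithm 1 as follows. Start all nodes at zero, use $w_n=\sqrt{N_n}$, and replace $25\beta_n$ by $\beta_n$. Use a square instead of the cube in Step 2, and take $S_t=\{I_t\}$ and $q=r$.

Repeat the proof of Lemma 1 with $\Phi(w,\theta)=w^2/\theta=\max_{r\ge0}(2w\sqrt r-\theta r)$. The growth term becomes $2g_n\sqrt{r_n}\le2\sqrt{r_n/N_n}$. The second-order term becomes $r_n^{3/2}\hat\ell_n^2/w_n$, with conditional mean at most $\sqrt{r_n/N_n}$. Since $3\sqrt{r/N}-\beta r\le9/(4N\beta)$,

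$$R_T(C)\le E\sum_{t=1}^T\Big(\beta_{t,C(t)}+\frac94\sum\frac1{N_n\beta_n}\Big).$$

Take $\eta_t=\sqrt{k/t}$ and $\delta(\tau)=\lambda/\tau$. A truncated path has at most $k$ nodes, so $b_n\le1+\lambda t$. Comparison with $\int db/b$ bounds the inner sum by $(\eta_t/\lambda)\ln(1+\lambda t)$.

The total toll at a node is always at most $\lambda\sqrt{T/k}\,(1+\ln T)$. For exchangeable paths its mean is at most $2\lambda\sqrt{T/k}$, by the symmetry argument of Section III-D. Choosing $\lambda=1$ for arbitrary paths and $\lambda=\sqrt{\ln T}$ for exchangeable paths proves the two bounds. □

## V. Conclusion

For $m\ge2$ and $T\ge k\kappa$, Theorems 1 and 2 give

$$R_m^*=\Theta\Big(\sqrt{kT\Big(1+\frac{\log d}m\Big)}\Big),\qquad R_m^{\rm ex}=\Theta(\sqrt{kT}).$$

To retain the regret of full tree weighting, a frozen tree with i.i.d. features needs two classifier evaluations per instance. A tree whose partition may move arbitrarily needs $\Theta(\log d)$, and random routing through clipped gates reduces this to $O(\log(1/p_{\lim}))$.

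The lower bounds treat the node classifiers as arbitrary predictors, as the regret analysis of [1] does, and we do not claim them for perceptrons in particular. We have not optimized the constants or run experiments. For one evaluation, our bounds match for exchangeable paths when $kd^3\le T\le d^{O(1)}$, and they leave a logarithmic gap otherwise. Closing this gap and adapting to an unknown $k$ remain open.
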